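# How Much Information About Other Agents Does Full Implementation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals about other agents' types can remove undesired equilibria, but they can also destroy the incentive to report truthfully. We show that this conflict can always be resolved if there are at least four agents, types are finite with a full-support common prior, and the planner can use arbitrarily small rewards and fines off the equilibrium path. Every incentive-compatible social choice function then becomes fully implementable in mixed strategies once two agents privately receive suitable conditionally independent, arbitrarily weak signals. With five or more agents, both signals can be binary. With four, a binary signal and a four-valued signal suffice. The conclusion can fail with three agents, with only one informed agent, or without fines, however many realizations the signals have.

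## 1 Introduction

A planner who wants every equilibrium of a mechanism to be desirable may benefit when agents learn about one another. Yan (2025) makes this point and identifies the accompanying cost: an agent who learns about the others may no longer wish to report truthfully. His sufficient condition therefore informs only agents for whom truth-telling is dominant, and it uses a separate agent for each undesired equilibrium that needs to be removed. We ask what happens when nobody has a dominant strategy and every incentive constraint may bind. Is there always something that agents can safely be told, and that eliminates all undesired equilibria? How many agents must be told, and how much?

Yan's example shows a second difficulty. Two analysts report on demand, and there is an equilibrium in which both always lie. A noisy signal about one analyst lets the CEO expose the lie, provided that implementation is assessed separately after each signal realization. If the CEO observes the signal privately, however, she can lie about it too. Section 4 shows that Yan's signal then fails at every level of accuracy. A private signal has to exclude the new deceptions that it creates along with the old ones.

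We answer the questions above for finite environments with a full-support prior and arbitrarily small side payments, which are never made in equilibrium. With at least four agents, incentive compatibility is necessary and sufficient for full implementation under some conditionally independent private signals. It is enough to inform two agents, and their beliefs about the others' payoff types need move only arbitrarily little. Two bits in total suffice with five or more agents, and three bits with four. Truth-telling is then the unique equilibrium, pure or mixed, of a mechanism with countably many messages. Under Yan's own pure-strategy definition, two bits suffice with four agents as well. With three agents, on the other hand, the incentive constraints can forbid every useful signal.

The threshold comes from counting. An agent with $k$ types has $k(k-1)$ incentive constraints, and a signal leaves all of them unchanged if its likelihoods satisfy $k(k-1)$ linear equations. Now take the agent with the fewest types, and fix the type of one opponent. With four or more agents, at least $k^2$ type profiles remain, so her constraints cannot stop her from learning something about that opponent. The main work is to show that this freedom is enough, whichever equations are imposed. For the signals we construct, a deception that changes the distribution of reports gives some agent a profitable bet, and the only deception that preserves the distribution is truth-telling.

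**Related Literature.** Full Bayesian implementation was developed by Postlewaite and Schmeidler (1986), Palfrey and Srivastava (1989) and Jackson (1991), and extended to mixed strategies by Serrano and Vohra (2010). Our question and class of signals come from Yan (2025). We drop his conditions on dominant strategies, on preferences over deceptions, and on the number of undesired equilibria. We add side payments, which he does not assume, so our theorems do not contain his.

Using side payments to expose deceptions is due to Matsushima (1993), and our Lemma 1 is a version of that idea. He and d'Aspremont, Crémer and Gérard-Varet (2005) obtain uniqueness under conditions on the given beliefs. Whitmeyer (2026) obtains it in a direct mechanism, assuming independent private values, strict incentive compatibility and unrestricted transfers. We allow every full-support prior and every pattern of binding constraints. Krähmer (2020) and Zhu (2023) design disclosures that relax incentive constraints, so their concern is partial implementation. Lemma 2 below is a data-processing argument familiar from peer prediction (Kong and Schoenebeck, 2019). Lemma 3 adapts a dimension count from the representation theory of quivers (see Kac, 1980) to matrices confined to an arbitrary subspace of small codimension.

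## 2 Model

There are $n\ge3$ agents and a finite set of outcomes $A$. Agent $i$ has a finite set $\Theta_i$ of payoff types. Write $k_i=|\Theta_i|$ and label the agents so that
$$1\le k_1\le k_2\le\dots\le k_n .$$
Let $\Theta_{-ij}$ be the set of type profiles of the agents other than $i$ and $j$. The common prior $\mu$ on $\Theta=\prod_i\Theta_i$ has full support, and we also write $\mu$ for its marginals and conditionals.

Agent $i$'s utility is $u_i(a,\theta)+m_i$, where $m_i\in[-\delta,\delta]$ is a *side payment* and $\delta>0$ is arbitrary. Values may be interdependent, although all our examples have private values. A *social choice function* (SCF) is a map $F:\Theta\to A$. Any payments that the planner actually wants made are part of $A$.

A *mechanism* has countable message sets and assigns an outcome and side payments to each message profile. It *fully implements* $F$ if it has a Bayesian Nash equilibrium and every equilibrium, pure or mixed, yields $F(\theta)$ and zero side payments with probability one.

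For $v\in\Theta_{-i}$, define the loss from a misreport by
$$D_i(\theta_i,\theta_i',v)=u_i\big(F(\theta_i,v),(\theta_i,v)\big)-u_i\big(F(\theta_i',v),(\theta_i,v)\big).$$
Let $\bar D_i(\theta_i,\theta_i')$ be its expectation under $\mu(\cdot\mid\theta_i)$. The SCF is *incentive-compatible* if every $\bar D_i(\theta_i,\theta_i')$ is nonnegative.

A *signal* for agent $i$ is a map $\sigma_i:\Theta_{-i}\to\Delta(X_i)$ with $X_i$ finite and all probabilities positive. She is *uninformed* if $X_i$ is a singleton. Signals are drawn independently conditional on $\theta$. A signal is *$\varepsilon$-weak* if $\sigma_i(x\mid v)\le(1+\varepsilon)\sigma_i(x\mid v')$ for all $x,v,v'$. Such a signal changes the probability of each $\theta_{-i}$ by a factor of at most $1+\varepsilon$.

**Definition 1.** $F$ is **fully implementable with private signals** $\{\sigma_i\}$ if some mechanism fully implements it when agent $i$ observes only her *type* $t_i=(\theta_i,x_i)\in T_i=\Theta_i\times X_i$, and types have distribution
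$$\pi(t)=\mu(\theta)\prod_i\sigma_i(x_i\mid\theta_{-i}).$$

**Definition 2.** $F$ is **fully implementable realization by realization** if the following holds for each profile $x$ of realizations. When each payoff type $\theta_i$ has belief $\mu(\cdot\mid\theta_i,x_i)$ on $\Theta_{-i}$, some mechanism, which may depend on $x$, fully implements $F$ in pure strategies.

Definition 2 is the notion that Yan (2025) analyzes. We treat both.

## 3 Neutral signals and the direct mechanism

Under either definition, implementation requires
$$\mathbb E\big[D_i(\theta_i,\theta_i',\theta_{-i})\mid\theta_i,x_i\big]\ge0\quad\text{for all }i,\theta_i,\theta_i',x_i, \tag{1}$$
because $(\theta_i,x_i)$ can imitate $(\theta_i',x_i)$. Averaging over $x_i$ shows that $F$ must be incentive-compatible, as in Yan's Proposition 1. Conversely, (1) makes truth-telling an equilibrium of the *direct mechanism*, in which agents report their types and $F$ is applied to the reported payoff types.

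Let $L_i$ be the space of functions $g:\Theta_{-i}\to\mathbb R$ such that
$$\sum_v\mu(v\mid\theta_i)\,g(v)\,\big[D_i(\theta_i,\theta_i',v)-\bar D_i(\theta_i,\theta_i')\big]=0\quad\text{for all }\theta_i\ne\theta_i'.$$

**Definition 3.** The signal $\sigma_i$ is **neutral** if $\sigma_i(x\mid\cdot)\in L_i$ for every $x\in X_i$.

Under a neutral signal, the left side of (1) equals $\bar D_i(\theta_i,\theta_i')$. Neutral signals therefore preserve incentive compatibility. All we use about $L_i$ is that it contains the constants and has codimension at most $k_i(k_i-1)$. In particular, if $n\ge4$, then
$$|\Theta_{-ij}|\ \ge\ k_i^2\ \ge\ \operatorname{codim}L_i+k_i\qquad\text{whenever } i=1\ne j\ \text{ or }\ (i,j)=(2,1). \tag{2}$$

Next consider any finite type sets $T_i$ with beliefs $p_i(\cdot\mid t_i)\in\Delta(T_{-i})$. A *deception* is a profile $\alpha$ of maps $\alpha_i:T_i\to\Delta(T_i)$. Let $q_i(\cdot\mid t_i)$ be type $t_i$'s belief about the others' reports under $\alpha$.

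**Definition 4.** A deception is **concealed** if, for every $i$ and $t_i$, the belief $q_i(\cdot\mid t_i)$ lies in the convex hull of $\{p_i(\cdot\mid s):s\in T_i\}$.

If a deception is not concealed, some type can profit from a bet on the others' reports that no type of hers would want under truth-telling.

**Lemma 1.** *There is a mechanism that extends the direct mechanism and whose equilibria are exactly the concealed equilibria of the direct mechanism. No side payments are made in these equilibria.*

The mechanism lets agents name an unbounded integer. Infinite message sets cannot be avoided in general. If preferences do not depend on types, every finite mechanism has a mixed equilibrium in which all agents ignore their types.

A deception that preserves the distribution of reports may well be concealed. The next lemma limits such deceptions.

**Lemma 2.** *Suppose that $\pi$ has full support and that distinct types of each agent have distinct beliefs. If the reports under $\alpha$ have distribution $\pi$, then every $\alpha_i$ is a permutation of $T_i$.*

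## 4 An illustrative example

In the example of Yan (2025), a senior and a junior analyst each observe high or low demand. Each profile at which they agree has probability $1/3$, and each other profile has probability $1/6$. A CEO and a compliance officer have one payoff type each. Nobody's preferences depend on types. The SCF chooses a different outcome at each of the four profiles. It is incentive-compatible because the analysts care only about their pay and are paid exactly when they agree.

Give the CEO a binary signal of the junior analyst's type. It is correct with probability $\tau$ when that type is high and with probability $\tau'$ when it is low, where $\tau,\tau'\in(1/2,1)$. Everyone else is uninformed. Yan shows that $\tau=\tau'$ makes $F$ fully implementable realization by realization, and he treats that notion as equivalent to implementation with private signals. The two notions differ here.

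**Proposition 1.** *In this example, with side payments, $F$ is fully implementable with the private signal if and only if $\tau\neq\tau'$.*

*Proof.* Suppose $\tau=\tau'$. Exchanging high and low for both analysts and for the CEO's signal preserves $\pi$. Preferences do not depend on types, so composing any equilibrium of any mechanism with this exchange gives another equilibrium. If the first yields $F$, the second does not.

Suppose $\tau\ne\tau'$, and let $\alpha$ be concealed. The compliance officer has only one type, so the reports have distribution $\pi$. The two types of each other agent have different beliefs. By Lemma 2, each of these agents either always tells the truth or always lies.

The four type profiles of the junior analyst and the CEO have the distinct probabilities $\tau/2$, $(1-\tau)/2$, $\tau'/2$ and $(1-\tau')/2$. Hence both are truthful. So is the senior analyst, since otherwise the analysts' reports would agree with probability $1/3$ rather than $2/3$. Truth-telling is an equilibrium of the direct mechanism, so Lemma 1 completes the proof. ∎

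This example is easy in two respects. The CEO has no incentive constraints, so she can be told anything. The compliance officer has no private information, so she can bet against any change in the distribution of reports. In general there are no such agents.

## 5 A necessary and sufficient condition

We first replace the compliance officer. An agent with several types may be unable to bet against a change in the distribution of reports, because the bet would attract another of her types under truth-telling. The following lemma will imply that agents 2 and 3 cannot both have this problem.

Let $W=\Theta_4\times\dots\times\Theta_n$. Regard a function $G$ on $\Theta_{-1}$ as a list of $k_2\times k_3$ matrices $G^w$, one for each $w\in W$. Set $R=3$ if $n=4$, and $R=1$ if $n\ge5$.

**Lemma 3.** *Let $n\ge4$ and $k_2\ge2$, and let $L\subseteq\mathbb R^{\Theta_{-1}}$ be any subspace of codimension at most $k_2(k_2-1)$. For almost every $(G_1,\dots,G_R)\in L^R$, the only square matrices satisfying*
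$$S\,G_x^w=G_x^w\,S'\qquad\text{for all }x=1,\dots,R\text{ and }w\in W \tag{3}$$
*are $S=cI$ and $S'=cI$ for a scalar $c$.*

Agent 1's signal will supply the matrices $G_x^w$. It will also break every symmetry among the other agents' payoff types. It cannot depend on her own payoff type, so a second signal may be needed to tell her types apart. We give that signal to agent 2 and arrange for it to become pure noise when $\theta_1$ is averaged out. It then does not interfere with the first signal.

**Lemma 4.** *Let $n\ge4$ and $\varepsilon>0$. For every SCF there are neutral $\varepsilon$-weak signals, with $|X_1|\le R+1$, $|X_2|\le2$ and all other agents uninformed, under which truth-telling is the only concealed deception.*

Our main result follows.

**Theorem 1.** *Let $n\ge4$, and allow side payments in $[-\delta,\delta]$ for any fixed $\delta>0$. The following are equivalent.*

1. *$F$ is incentive-compatible.*
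2. *$F$ is fully implementable with some private signals.*
3. *For every $\varepsilon>0$, $F$ is fully implementable with private $\varepsilon$-weak signals given only to agents 1 and 2. Agent 2's signal has at most two realizations. Agent 1's has at most four, and at most two if $n\ge5$.*

*In (3), truth-telling can be made the unique equilibrium.*

Proposition 1 shows that the two definitions need separate arguments. Under Yan's definition the count is simpler.

**Theorem 2.** *Let $n\ge4$ and $\varepsilon>0$, with side payments as in Theorem 1. Every incentive-compatible SCF is fully implementable realization by realization under binary $\varepsilon$-weak signals given only to agents 1 and 2.*

The number of agents, the number of informed agents and the use of fines all matter.

**Proposition 2.** *The following hold for every $\delta>0$, with private values and independent binary payoff types.*

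*(a) For $n=3$, some incentive-compatible SCF is not fully implementable under any signals, in either sense.*

*(b) For every $n$, some incentive-compatible SCF is not fully implementable, in either sense, if at most one agent is informed.*

*(c) Suppose side payments must be nonnegative. For every $n$, some incentive-compatible SCF is not fully implementable with any private signals.*

By (b), two bits are optimal in Theorem 2, and in Theorem 1 when $n\ge5$.

## 6 Conclusion

With small side payments and at least four agents, the gap between partial and full implementation can always be closed by at most three arbitrarily noisy bits about other agents. No dominant strategies or slack incentive constraints are needed, because the agents with the fewest types have more to learn than their constraints can forbid. With three agents this can fail. We have not determined whether two binary private signals always suffice against mixed equilibria when $n=4$. Nor do we characterize what these signals can achieve without side payments.

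## Appendix: Omitted proofs

**Proof of Lemma 1.** Let $Z_i$ be the finite set of vertices of the polytope
$$\{z\in[-1,1]^{T_{-i}}:\ p_i(\cdot\mid s)\cdot z\le0\text{ for all }s\in T_i\}.$$
A distribution $q$ lies in the convex hull of $i$'s beliefs if and only if $q\cdot z\le0$ for all $z\in Z_i$. Indeed, if $q$ is outside the hull, a strictly separating function can be shifted by a constant and rescaled so that it lies in the polytope and has positive expectation under $q$. Some vertex then has positive expectation too.

Agent $i$ reports a type $\hat t_i$ and may attach a *bet* $(z,N)$, where $z\in Z_i$ and $N$ is a positive integer. The outcome is $F(\hat\theta)$. An agent who bets receives $\frac\delta2\big(z(\hat t_{-i})-1/N\big)$, and an agent who does not bet receives zero.

A message with a bet is never a best response, since raising $N$ improves it. Every equilibrium is therefore a deception with no bets attached. A bet affects payoffs additively, and its value does not depend on the bettor's own report. So a deception is an equilibrium exactly when it is an equilibrium of the direct mechanism and $q_i(\cdot\mid t_i)\cdot z\le0$ for all $i$, $t_i$ and $z\in Z_i$. The latter condition is concealment. ∎

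**Proof of Lemma 2.** Let $t\sim\pi$, let $\hat t$ be the reports, and write $\mathrm{MI}$ for mutual information. Agents randomize independently, so $\hat t_i,t_i,t_{-i},\hat t_{-i}$ form a Markov chain. Since $\hat t\sim\pi$, the data-processing inequality and the chain rule give
$$\mathrm{MI}(t_i;t_{-i})=\mathrm{MI}(\hat t_i;\hat t_{-i})\le \mathrm{MI}(\hat t_i;t_{-i})=\mathrm{MI}(t_i;t_{-i})-\mathrm{MI}(t_i;t_{-i}\mid\hat t_i).$$
Thus $t_i$ and $t_{-i}$ are independent given $\hat t_i$. Any two types that send the same report with positive probability must then have the same belief, so they coincide. The supports of the $|T_i|$ distributions $\alpha_i(\cdot\mid t_i)$ are therefore disjoint nonempty subsets of $T_i$. Hence $\alpha_i$ is a permutation. ∎

**Proof of Lemma 3.** Work over $\mathbb C$, replacing $L$ by its complexification. We show that the tuples admitting any other solution of (3) lie in an algebraic set of dimension less than $R\dim L$. The real points of such a set have measure zero in the real space $L^R$.

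*Step 1: Reduction to two kinds of solution.* If $(S,S')$ solves (3), so does $(f(S),f(S'))$ for every polynomial $f$. Suppose that $M=S\oplus S'$ is not scalar. If $M$ has two distinct eigenvalues, some polynomial in $M$ is an idempotent other than $0$ and $I$. Otherwise its minimal polynomial is $(z-c)^d$ with $d\ge2$, and $(M-cI)^{d-1}$ is nonzero with square zero.

We may therefore assume that $S$ and $S'$ are both idempotent or both square-zero, with ranks $(r,r')\notin\{(0,0),(k_2,k_3)\}$. There are finitely many choices of kind and ranks. Fix one.

*Step 2: Equations and parameters.* By Frobenius's formula (Gantmacher, 1959, Chapter VIII), the space $\{Y:SY=YS'\}$ has dimension $\sum\min(d,d')$. The sum runs over pairs consisting of a Jordan block of $S$ and one of $S'$ with the same eigenvalue, and $d,d'$ are their sizes. For both kinds, the sum equals $rr'+(k_2-r)(k_3-r')$. Hence the map $Y\mapsto SY-YS'$ has rank
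$$\rho=r(k_3-r')+r'(k_2-r).$$
The pairs $(S,S')$ under consideration form a product of two conjugacy classes. Applying the same formula to the centralizers of $S$ and $S'$ shows that this product has dimension
$$P=2r(k_2-r)+2r'(k_3-r').$$

We claim that
$$\rho\ge k_2\qquad\text{and}\qquad P\le 2\rho\,k_3/k_2. \tag{4}$$
If $r'\in\{0,k_3\}$, then $\rho$ is a positive multiple of $k_3$. Otherwise $\rho\ge r+(k_2-r)$. This proves the first inequality. For the second, put $a=r/k_2$ and $b=r'/k_3$. Then
$$P\le2k_3^2\,[a(1-a)+b(1-b)]\le2k_3^2\,[a(1-b)+b(1-a)]=2\rho\,k_3/k_2,$$
because the second bracket exceeds the first by $(a-b)^2$.

*Step 3: The count.* For a fixed pair $(S,S')$, the functions $G$ with $SG^w=G^wS'$ for all $w$ have codimension $\rho|W|$ in $\mathbb C^{\Theta_{-1}}$. Those in $L$ have codimension in $L$ at least
$$\rho|W|-k_2(k_2-1)\ \ge\ \rho\,(|W|-k_2+1).$$
Now let $(S,S')$ vary. The tuples satisfying (3) lie in an algebraic subset of $L^R$ of codimension at least $R\rho(|W|-k_2+1)-P$. By (4), this is positive if
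$$R\,(|W|-k_2+1)>2k_3/k_2. \tag{5}$$

If $n=4$, then $k_2(|W|-k_2+1)=|W|+(k_2-1)(|W|-k_2)\ge k_3$, so (5) holds with $R=3$. If $n\ge5$, then $|W|\ge k_3^2$. Since $k_3\ge k_2\ge2$, we get
$$|W|-k_2+1\ge k_3^2-k_3+1>k_3\ge2k_3/k_2,$$
so (5) holds with $R=1$. ∎

**Proof of Lemma 4.** Assume $k_n\ge2$, since otherwise no signals are needed. A *relabeling* of $\Theta_{-i}$ is a product of permutations of its factors.

*Step 1: Agent 1's signal.* Given $(g_1,\dots,g_R)\in L_1^R$, put $g_0=1-\sum_{x\ge1}g_x$. Near the tuple whose entries all equal $b=1/(R+1)$, the formula $\sigma_1(x\mid\cdot)=g_x$ defines a neutral $\varepsilon$-weak signal. We claim that almost every such tuple has three properties.

- **(A)** If $k_2\ge2$, the functions $G_x(\theta_{-1})=\mu(\theta_{-1})g_x(\theta_{-1})$, for $x=1,\dots,R$, satisfy the conclusion of Lemma 3.
- **(B)** No relabeling of $\Theta_{-1}$ other than the identity preserves $g_1$.
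- **(C)** Types $(\theta_1,x)$ and $(\theta_1',x')$ with $x\ne x'$ have different probabilities and different beliefs about $\theta_{-1}$.

For (A), multiplication by $\mu(\theta_{-1})$ is invertible, so it carries $L_1$ to a subspace of codimension at most $k_1(k_1-1)\le k_2(k_2-1)$.

For (B), suppose a relabeling moves the type $\theta_j$. By (2), $L_1$ contains a nonzero function supported on $\{\theta_j\}\times\Theta_{-1j}$, and the relabeling does not preserve this function. Each of the finitely many nontrivial relabelings thus preserves only a proper subspace of $L_1$. This also shows that $L_1$ contains a nonconstant function $f$.

For (C), fix the two types. Equality of their probabilities and equality of their beliefs are each polynomial conditions on the tuple, so it suffices to show that neither holds identically. Keep all entries other than $g_x$ and $g_{x'}$ equal to $b$. The probabilities differ at $(g_x,g_{x'})=(b+\eta,b-\eta)$ for all but one $\eta$. If $\mu(\cdot\mid\theta_1)\ne\mu(\cdot\mid\theta_1')$, the beliefs differ at $(b,b)$. Otherwise they differ at $(b+\eta f,b-\eta f)$ for small $\eta\neq0$.

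Fix a tuple with all three properties.

*Step 2: Agent 2's signal.* Call $\theta_1\ne\theta_1'$ *twins* if $\mu(\cdot\mid\theta_1)=\mu(\cdot\mid\theta_1')$. If there are no twins, leave agent 2 uninformed. Otherwise let $K$ be the space of $h\in L_2$ such that
$$\sum_{\theta_1}\mu(\theta_1,\theta_2,v)\,h(\theta_1,v)=0\quad\text{for all }\theta_2\in\Theta_2,\ v\in\Theta_{-12}. \tag{6}$$

Given a pair of twins and any $e:\Theta_{-12}\to\mathbb R$, define $h(\theta_1,\cdot)=e/\mu(\theta_1)$ and $h(\theta_1',\cdot)=-e/\mu(\theta_1')$, with $h=0$ elsewhere. This function satisfies (6). By (2), it belongs to $L_2$ for some $e\ne0$, and then $h(\theta_1,\cdot)\ne h(\theta_1',\cdot)$. Since $K$ is not a finite union of proper subspaces, a single $h\in K$ separates every pair of twins in this way.

Choose $\beta\in(0,1)$ with $\beta\mu(\theta_2)\ne(1-\beta)\mu(\theta_2')$ for all $\theta_2,\theta_2'$. Scale $h$ down until $\sigma_2(1\mid\cdot)=\beta+h$ defines an $\varepsilon$-weak binary signal. This signal is neutral. By (6), $\Pr(x_2=1)=\beta$, and $x_2$ is independent of $(\theta_{-1},x_1)$. In particular, for $x_1=1,\dots,R$,
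$$\sum_{\theta_1}\pi(\theta,x_1,x_2)=\Pr(x_2)\,G_{x_1}(\theta_{-1}). \tag{7}$$
Equation (7) also holds if agent 2 is uninformed. By the choice of $\beta$, types of agent 2 with different realizations have different probabilities.

*Step 3: Distinct types have distinct beliefs.* Let $j\ne1$. Conditional on $\theta_{-j}$, type $t_j$ assigns probability $g_1(\theta_{-1})$ to $x_1=1$. Applying (B) to transpositions shows that types with different $\theta_j$ have different beliefs. The types $(\theta_2,0)$ and $(\theta_2,1)$, if present, have different beliefs because $h$ is not constant.

For agent 1, property (C) covers types with different realizations. Consider $(\theta_1,x)$ and $(\theta_1',x)$ with $\theta_1\ne\theta_1'$. If $\theta_1$ and $\theta_1'$ are not twins, these types have different beliefs about $\theta_{-1}$. If they are twins, the types assign different probabilities to $x_2=1$ conditional on some $\theta_{-1}$.

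*Step 4: A concealed deception preserves $\pi$.* Let $\alpha$ be concealed, and let $\hat\pi$ be the distribution of reports. If $k_2=1$, then $k_1=1$ and there are no twins. Agent 2 has a single type, and concealment from her gives $\hat\pi=\pi$.

Suppose $k_2\ge2$. For each agent $i$ and report $\hat t_i$,
$$\hat\pi(\hat t_i,\cdot)=\sum_{t_i}\pi(t_i)\,\alpha_i(\hat t_i\mid t_i)\,q_i(\cdot\mid t_i).$$
By concealment, this is a linear combination of the vectors $\pi(s,\cdot)$ with $s\in T_i$. So there are matrices $B_2$ and $B_3$ such that, for all $t$,
$$\sum_{s\in T_2}B_2(t_2,s)\,\pi(s,t_{-2})=\hat\pi(t)=\sum_{s\in\Theta_3}B_3(\theta_3,s)\,\pi(s,t_{-3}). \tag{8}$$
Fix $x_1=x\ge1$ and sum (8) over $\theta_1$ and $x_2$. By (7), the result is $SG_x^w=G_x^wB_3^{\top}$ for every $w$, where
$$S(\theta_2,\theta_2')=\sum_{x_2,x_2'}B_2\big((\theta_2,x_2),(\theta_2',x_2')\big)\Pr(x_2').$$
Property (A) gives $B_3=cI$. Then (8) gives $\hat\pi=c\pi$, so $\hat\pi=\pi$.

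*Step 5: The deception is truthful.* By Steps 3 and 4 and Lemma 2, each $\alpha_i$ is a permutation, and together they preserve $\pi$. Each therefore preserves the probabilities of agent $i$'s types. By (C) and Step 2, agents 1 and 2 report their signal realizations truthfully.

It follows that $\alpha_{-1}$ preserves the function
$$t_{-1}\mapsto\Pr(x_1=1\mid t_{-1})=g_1(\theta_{-1}).$$
For each fixed $x_2$, the map $\alpha_{-1}$ acts as a relabeling of $\Theta_{-1}$, which must be the identity by (B). Hence all agents other than 1 are truthful. Finally, $\pi(\alpha_1(t_1),\cdot)=\pi(t_1,\cdot)$, so $\alpha_1(t_1)=t_1$ by Step 3. ∎

**Proof of Theorem 1.** Statement 3 implies statement 2, and Section 3 shows that statement 2 implies statement 1. Suppose $F$ is incentive-compatible, and take the signals of Lemma 4. They are neutral, so truth-telling is an equilibrium of the direct mechanism. It is also the only concealed deception. It is therefore the unique equilibrium of the mechanism in Lemma 1. ∎

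**Proof of Theorem 2.** Give agents 1 and 2 neutral signals. After each realization, apply Lemma 1 with $T_i=\Theta_i$ and beliefs $\mu(\cdot\mid\theta_i,x_i)$. It suffices to choose the signals so that no untruthful pure deception is concealed.

Beliefs have full support, so every component of a concealed pure deception $\alpha$ is onto, and hence a permutation. Suppose $\alpha$ is untruthful. If some agent $j\ne1$ misreports, set $i=1$. Otherwise set $(i,j)=(2,1)$. Put $\phi=\alpha_{-i}$ and $g=\sigma_i(x_i\mid\cdot)$, and fix any $\theta_i$. Concealment implies that, for some $\lambda\in\mathbb R^{\Theta_i}$,
$$\mu(\theta_i,v)\,g(v)=\sum_{s\in\Theta_i}\lambda_s\,\mu(s,\phi(v))\,g(\phi(v))\quad\text{for all }v\in\Theta_{-i}. \tag{9}$$
We show that almost no $g\in L_i$ admits such a $\lambda$.

For fixed $\lambda$, (9) is a square linear system in $g$. Its determinant is a polynomial in $\lambda$ that is nonzero at $\lambda=0$. Nonzero solutions thus exist only for $\lambda$ in an algebraic set of dimension at most $k_i-1$.

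Take a type $\theta_j$ that $\alpha_j$ moves. Then $\phi$ maps the set $\{\theta_j\}\times\Theta_{-ij}$ into its complement, so the equations indexed by this set are linearly independent. By (2), for each $\lambda$ the solutions in $L_i$ have codimension at least $k_i$ in $L_i$. The union over $\lambda$ consequently has dimension less than $\dim L_i$.

There are finitely many $\phi$. For $i=1,2$ we can therefore choose $g\in L_i$, arbitrarily close to the constant $1/2$, such that both $g$ and $1-g$ avoid all these null sets. Use them as the likelihoods of agent $i$'s two realizations. ∎

**Proof of Proposition 2.** In all three parts, payoff types are independent and uniform on $\{-1,1\}$.

(a) Let $A=\Theta$, $F(\theta)=\theta$ and $u_3=0$, and let
$$u_1(a,\theta_1)=a_3\,\mathbb 1\{a_1\ne\theta_1,\ a_2=\theta_1\},\qquad u_2(a,\theta_2)=a_3\,\mathbb 1\{a_2\ne\theta_2,\ a_1=\theta_2\}.$$
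Against truthful opponents every report has expected utility zero, so $F$ is incentive-compatible.

After realization $x$, the gain to type $\theta_1=s$ from lying is a positive multiple of
$$\sigma_1(x\mid\theta_2=s,\theta_3=1)-\sigma_1(x\mid\theta_2=s,\theta_3=-1).$$
These differences sum to zero over $x$, and (1) requires each to be nonpositive. So they all vanish, and $\sigma_1$ does not depend on $\theta_3$. The same holds for $\sigma_2$.

Thus $\theta_3$ is a fair coin that is independent of all other payoff types and all signals, and it does not affect anyone's preferences. Given an equilibrium that yields $F$, exchange the strategies of agent 3's two payoff types, holding her signal fixed. Every type of every agent faces the same distribution of opponents' messages as before, and the two exchanged types have the same best responses. The result is an equilibrium with outcome $(\theta_1,\theta_2,-\theta_3)$. The argument applies under either definition.

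(b) Let $A=\Theta$, $F(\theta)=\theta$ and $u_i=0$ for all $i$. If every agent other than $i$ is uninformed, then $\theta_i$ is a fair coin independent of everything else. The exchange in (a) applies to agent $i$.

(c) Let $A=\{0,1\}$ and $u_i(a,\theta)=a$. Let $F(\theta)=1$ exactly when all payoff types agree. Against truthful opponents either report yields $2^{1-n}$, so $F$ is incentive-compatible.

Fix any private signals and any mechanism with nonnegative side payments. Suppose an equilibrium $\gamma$ yields $F$ with zero side payments. Let $\theta^*=(1,\dots,1)$. Define $\gamma_i^*$ by having agent $i$ ignore her type, draw $x_i$ from $\sigma_i(\cdot\mid\theta^*_{-i})$, and play $\gamma_i(1,x_i)$. By conditional independence, messages under $\gamma^*$ are distributed as they are under $\gamma$ in state $\theta^*$. So $\gamma^*$ always yields outcome 1 and payoff 1.

Suppose some message gave agent $i$ a payoff $y>1$ against $\gamma^*_{-i}$. Any type $(1,x_i)$ has equilibrium payoff $p=\Pr(\theta^*\mid 1,x_i)>0$ under $\gamma$. Since all payoffs are nonnegative, this message would give her at least $py>p$ against $\gamma_{-i}$, a contradiction. Hence $\gamma^*$ is an equilibrium, and it does not yield $F$. ∎

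## References

d'Aspremont, C., J. Crémer and L.-A. Gérard-Varet (2005). "Unique Implementation in Auctions and in Public Goods Problems." In *Frontiers in Applied General Equilibrium Modeling*. Cambridge University Press.

Gantmacher, F. R. (1959). *The Theory of Matrices*, Vol. 1. Chelsea.

Jackson, M. O. (1991). "Bayesian Implementation." *Econometrica* 59, 461–477.

Kac, V. G. (1980). "Infinite Root Systems, Representations of Graphs and Invariant Theory." *Inventiones Mathematicae* 56, 57–92.

Kong, Y. and G. Schoenebeck (2019). "An Information Theoretic Framework for Designing Information Elicitation Mechanisms That Reward Truth-Telling." *ACM Transactions on Economics and Computation* 7(1).

Krähmer, D. (2020). "Information Disclosure and Full Surplus Extraction in Mechanism Design." *Journal of Economic Theory* 187.

Matsushima, H. (1993). "Bayesian Monotonicity with Side Payments." *Journal of Economic Theory* 59, 107–121.

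Palfrey, T. R. and S. Srivastava (1989). "Implementation with Incomplete Information in Exchange Economies." *Econometrica* 57, 115–134.

Postlewaite, A. and D. Schmeidler (1986). "Implementation in Differential Information Economies." *Journal of Economic Theory* 39, 14–33.

Serrano, R. and R. Vohra (2010). "Multiplicity of Mixed Equilibria in Mechanisms: A Unified Approach to Exact and Approximate Implementation." *Journal of Mathematical Economics* 46, 775–785.

Whitmeyer, M. (2026). "Principal Revelations of the Revelation Principle." arXiv:2611.30612.

Yan, E. (2025). "Information About Other Agents in Mechanism Design." arXiv:2407.00037, version of June 2025.

Zhu, S. (2023). "Private Disclosure with Multiple Agents." *Journal of Economic Theory* 212, 105705.
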